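# Limits of tie breaking in the look-ahead heuristic for the minimum broadcast time problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum broadcast time problem asks how fast a signal can be spread from given sources to all $n$ nodes of a connected graph, when each informed node calls at most one neighbour per period. A heuristic of Ivanova, Haugland and Tvedt maximises the number of nodes informed in the next $\kappa$ periods, carries out the first period, and repeats. We study how far it can be improved by the choice among optimal solutions to this subproblem. For every fixed $\kappa\ge3$, we construct graphs on which every sequence of choices gives $\Omega(\sqrt n)$ times the optimum. This is nearly tight: for every fixed $\kappa$ and every instance, random tie breaking gives ratio $O(\sqrt n\log^{3/2}n)$ with high probability, and ratio $n^{o(1)}$ if the optimum is $n^{o(1)}$. The originally proposed rule can give ratio $\Omega(n/\log^2n)$ if its remaining ties are resolved unfavourably. The condition $\kappa\ge3$ is necessary, since for $\kappa\le2$ some sequence of choices is always within a factor four of the optimum.

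*Keywords:* Broadcasting; Look-ahead; Tie Breaking; Worst-Case Analysis

## 1 Introduction

Many communication tasks require that information held by a few units reaches an entire network quickly. In the *telephone*, or *whispering*, model, time is divided into periods, and in each period an informed node may pass the signal to one neighbour. The *minimum broadcast time* (MBT) problem is to find the least number $\tau$ of periods in which all $n$ nodes can be informed.

Since MBT is NP-hard, large instances are usually approached by heuristics. Ivanova et al. (2021) propose a construction method with look-ahead. Each iteration solves an integer program that maximises the number of nodes informed within a horizon of $\kappa$ periods, and commits to the first period only. In their experiments, horizons 3 and 4 give better results than horizons 1 and 2. They point out that the integer program often has many optimal solutions and that the choice among them affects the outcome, and they suggest a tie-breaking rule. They give no approximation guarantee for a fixed horizon.

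The present work determines, up to a factor $O(\log^{3/2}n)$, the best worst-case ratio that tie breaking can achieve for any fixed $\kappa\ge3$. We make three contributions.

First, we prove lower bounds. For every fixed $\kappa\ge3$, there are planar graphs on which *every* run returns $\Omega(\sqrt n)$ times the optimum (Theorem 4). This covers all tie-breaking rules, including randomised ones and those that know an optimal broadcast. For every fixed $\kappa\ge1$, the rule of Ivanova et al. can return $\Omega(n/\log n)$ when $\tau=O(\log n)$, if the ties it leaves open are resolved unfavourably (Theorem 2).

Second, we show that three is the shortest horizon at which a poor result can be unavoidable. For $\kappa=2$, some run returns at most $4\tau$ (Proposition 5). That some run is optimal for $\kappa=1$ is known.

Third, we show that a simple rule nearly meets the lower bound. It adds small independent random weights to the objective function and leaves the constraints unchanged. For every fixed $\kappa\ge1$ and $p\ge2$, it returns at most
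$$n^{1/p}\,\tau^{p-1}(\log n)^{O(1)}$$
with high probability, and its ratio is $O(\sqrt n\log^{3/2}n)$ (Theorem 9). For fixed $\kappa\ge3$ and $0<\delta\le1/4$, it follows that the best bound any rule can guarantee on instances with $\tau\le n^\delta$ is $n^{\Theta(\sqrt\delta)}$ (Corollary 10).

After a review of related work, Section 2 defines the heuristic. Lower and upper bounds are proved in Sections 3 and 4, respectively, and Section 5 concludes.

### 1.1 Literature overview

MBT is NP-hard in general and polynomial in trees (Slater et al., 1981). With several sources, it is NP-complete to decide whether two periods suffice (Jansen and Müller, 1995). The subproblem of the look-ahead heuristic is therefore NP-hard for $\kappa\ge2$. Our results concern the quality of the output when this subproblem is solved exactly.

Broadcasting by maximum matchings, which is the case $\kappa=1$, goes back to Scheuermann and Wu (1984). The closest earlier negative result is due to Kortsarz and Peleg (1995), who show that the heuristics of Scheuermann and Wu can perform poorly on wheels. A wheel has broadcast time of order $\sqrt n$, so it cannot exhibit a ratio of larger order. Theorem 2 gives a nearly linear ratio. The wheel examples also depend on which maximum matchings are chosen, whereas Theorem 4 holds for all choices. We know of no earlier worst-case analysis for $\kappa\ge2$.

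The closest positive result is due to Ghaffari and Newport (2016). They prove that calling a random uninformed neighbour takes $O(\alpha^{-1}\log^4n)$ periods in graphs of vertex expansion $\alpha$. This does not give a useful bound in terms of $\tau$, as a complete binary tree has $\tau=O(\log n)$ and $\alpha=O(1/n)$. Bounds free of expansion are known in a stronger model, where a node may take part in many calls at once (Censor-Hillel et al., 2012; Haeupler, 2013).

Algorithms designed for approximation have much better guarantees than those possible here. Ravi (1994) obtains a polylogarithmic ratio, and Elkin and Kortsarz (2003) obtain $O(\log n/\log\log n)$. From this literature we borrow the device of joining nodes by disjoint paths in an optimal broadcast tree (Lemma 6).

## 2 Network model and definitions

An instance consists of a connected graph $G=(V,E)$ with $n$ nodes and a non-empty set $S\subsetneq V$ of sources. Its minimum broadcast time is $\tau=\tau(G,S)$. The symbol $\log$ denotes the binary logarithm. The horizon $\kappa\ge1$ is fixed throughout, and implied constants may depend on it.

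**Definition 1.** A *schedule* from $A\subseteq V$ is a set of *calls* $(u,v,k)$, where $\{u,v\}\in E$, $v\notin A$ and $1\le k\le\kappa$, such that:

1. each node receives at most one call, and makes at most one call in each period $k$;
2. a node calling in period $k$ belongs to $A$ or receives a call before period $k$.

The *size* of a schedule is its number of calls, and its *opening* is the set of receivers in period 1. The *branch* of a receiver $x$ consists of $x$ and all nodes reached through $x$. A schedule is a *plan* if every node makes its calls in consecutive periods, beginning with the first period allowed by condition 2. A plan of maximum size is *optimal*.

Plans are the feasible solutions to the integer program of Ivanova et al. (2021, Section 3.2), with source set $A$ and arcs into $A$ omitted. In a plan, a node of $A$ that is idle in period 1 makes no call at all. The branch of a node called in period $k$ has at most $2^{\kappa-k}$ nodes. Moving calls to earlier periods for as long as possible gives the following.

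**Observation 1.** *Every schedule can be turned into a plan of the same size that retains all calls of period 1.*

**Algorithm 1** (Ivanova et al., 2021, Algorithm 3).

1. Let $A_0=S$.
2. For $t=1,2,\dots$, while $A_{t-1}\ne V$: choose an optimal plan $P_t$ from $A_{t-1}$, carry out its first period, and let $A_t=A_{t-1}\cup X_t$, where $X_t$ is the opening of $P_t$.
3. Return the minimum broadcast time $\mathrm{ub}$ of the forest $F$ formed by the calls carried out.

A *run* is any sequence of choices in step 2. We denote its number of iterations by $T$, and the iteration in which $v$ is informed by $\theta(v)$, with $\theta(v)=0$ for sources. Clearly, $\mathrm{ub}\le T<n$.

Because step 3 reorders the calls, a large $T$ does not imply a large output. Our lower bounds use instead that $\mathrm{ub}$ is at least the depth of $F$, and at least the number of children of any node in $F$.

## 3 Lower bounds

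### 3.1 The original tie-breaking rule

Ivanova et al. (2021, Section 5.2) choose a plan of maximum total weight. A call from $u$ to $v$ in period 1 has weight
$$1-\gamma_u/|V|+\zeta_v/|E|,$$
and later calls have weight 1. Here $\gamma_u$ is the depth of $u$ plus its number of children in the current forest, and $\zeta_v$ is the number of uninformed neighbours of $v$. All weights are positive, since $\gamma_u<n$.

These weights cannot distinguish between long paths leaving the same node. In the graph below, such paths can be entered in an order that makes every shortcut useless.

**Theorem 2.** *For every fixed $\kappa\ge1$, there are arbitrarily large single-source instances with $\tau=O(\log n)$ in which some sequence of maximum-weight plans gives $\mathrm{ub}=\Omega(n/\log n)$.*

*Proof.* Let $g=\kappa+1$ and $m\ge1$. Take a source $s$ and *collectors* $z_0,\dots,z_{2^m-1}$. For each $j=1,\dots,m$ and each multiple $a$ of $2^j$ with $0\le a<2^m$, take a *hub* $u_{j,a}$. Add the following internally disjoint paths:

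- a *connecting path* of length $g+m-j$ from $s$ to $u_{j,0}$;
- a connecting path of length $g$ from $u_{j,a}$ to $u_{j,a+2^j}$, whenever the latter exists;
- for $i=1,\dots,2^{j+1}g-g$, a *spoke* of length $3g$ from $u_{j,a}$ to $z_b$, where $b=a+\lfloor (i-1)/(2g)\rfloor$.

Thus $u_{j,a}$ has spokes to each of $z_a,\dots,z_{a+2^j-1}$, and $n=\Theta(m2^m)$.

For a fast broadcast, first inform $z_0$. Then, for $j=m,\dots,1$, send the signal from $z_a$ through $u_{j,a}$ to $z_{a+2^{j-1}}$, simultaneously for all multiples $a$ of $2^j$. Each stage takes at most $6g$ periods, and in the end all hubs and collectors are informed. A collector has at most $2gm$ spokes, so the remaining nodes need $O(m)$ further periods. Hence $\tau=O(\log n)$.

Now consider the following timetable. The source enters the path to $u_{j,0}$ in iteration $j$. The signal advances one edge per iteration along connecting paths. Once informed, a hub enters its spokes in order of increasing $i$, one per iteration, and then enters the path to the next hub, if any. With $t_0=g+m-1$, hub $u_{j,a}$ is informed in iteration $t_0+2ga$. All spokes to $z_b$ are entered in iterations belonging to $(t_0+2gb,\ t_0+2g(b+1)]$.

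Call the nodes of the connecting paths and the first inner node of each spoke *listed*. Assume that the listed nodes have been informed exactly according to the timetable through iteration $t-1$. We show that this can be maintained in iteration $t$.

If some spoke to $z_b$ has not been entered, then $t\le t_0+2g(b+1)$. The signal has therefore travelled fewer than $2g$ edges along any spoke to $z_b$, and no schedule from $A_{t-1}$ reaches $z_b$. Deleting all collectors from $G$ leaves a tree rooted at $s$. The uninformed listed nodes and the spokes not yet entered form full subtrees of this tree. A schedule can thus enter such a subtree only from the parent of its root.

Take any maximum-weight plan, and let $u$ be due to call $v$ in iteration $t$. Then $u$ makes a call in period 1, since otherwise $(u,v,1)$ could be added. If $u$ is an inner node of a connecting path, its only uninformed neighbour is $v$. If $u$ is the source or a hub, each of its uninformed neighbours has $\zeta=1$ and begins a path of $\kappa$ nodes of degree two that can be reached only from $u$. Interchanging the roles of two such paths preserves the weight, so we may assume that $u$ calls $v$ first. The interchanges for different $u$ involve disjoint paths. Every informed neighbour of an uninformed listed node is due to make a call, so no other listed node is informed.

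The whole timetable can therefore be followed. Hub $u_{m,0}$ then has at least $2^m$ children in $F$, which gives $\mathrm{ub}=\Omega(n/\log n)$. ∎

### 3.2 Arbitrary tie-breaking rules

Let $\kappa\ge3$. Look-ahead then strictly prefers a small branching tree to a path, no matter where the path leads. We use this preference to hold the signal back in every run.

A *bait* is a binomial tree on $2^{\kappa-1}$ nodes, which its root can inform in $\kappa-1$ periods. A *link* is a path with $\kappa$ inner nodes, all of degree two in $G$. For an integer $m\ge3$, define gates and lines recursively:

- A *gate of level 1* is a node, called its *hub*, adjacent to the roots of $m$ baits.
- A *line of level $j$* has nodes $a,u_1,\dots,u_m,b$, with consecutive nodes joined by links. Each $u_i$ is the hub of a separate gate of level $j$. We call $a$ the *near end* and $b$ the *far end*.
- A *gate of level $j+1$* is a hub adjacent to the roots of $m^{j+1}$ baits. Each root is the near end of a separate line of level $j$. The far ends are joined among themselves to form a binary tree of depth $O(j\log m)$.

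**Lemma 3.** *Let $\kappa\ge3$. Suppose a gate of level $j$ with hub $u$ is attached to the rest of $G$ only by links at $u$, and contains no source except possibly $u$. In every run, $u$ calls the root of a bait in each of the iterations $\theta(u)+1,\dots,\theta(u)+m^j$.*

*Proof.* We use induction on $j$. After iteration $\theta(u)$, the hub is the only informed node of the gate. If $j>1$, the first far end to be informed receives the signal along its own line. By induction, each of the $m$ hubs on that line spends $m^{j-1}$ iterations on baits before entering the next link. Hence no far end is informed by iteration $\theta(u)+m^j$.

Let $\theta(u)<t\le\theta(u)+m^j$. Some root $x$ adjacent to $u$ has not been called by $u$ before iteration $t$. Its bait, and its line if $j>1$, are entirely uninformed. Since a line is longer than $\kappa$, a schedule can enter this bait only by a call from $u$ to $x$. It follows that $u$ is not idle in period 1 of $P_t$.

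Suppose that its first call enters a link. The branch of this call is a path with at most $\kappa$ nodes. If $P_t$ does not call $x$, replace that branch by the whole bait of $x$. This increases the size, because $2^{\kappa-1}>\kappa$.

Otherwise $P_t$ calls $x$ in some period $k\ge2$. Call $x$ in period 1 instead, with the whole bait as its branch, and enter the link in period $k$. At most $k-1$ nodes of the link are lost, while the branch of $x$ grows by at least
$$2^{\kappa-1}-2^{\kappa-k}=\sum_{i=\kappa-k}^{\kappa-2}2^i>k-1.$$
The inequality is strict because $\kappa\ge3$. By Observation 1, both cases contradict the optimality of $P_t$. ∎

**Theorem 4.** *Fix $\kappa\ge3$ and $j\ge1$. For every $m\ge3$, there are single-source instances with $\tau=O(m)$ such that, respectively:*

1. *$G$ is a cactus, $n=\Theta(m^2)$, and every run has $\mathrm{ub}\ge m(m-2)$;*
2. *$n=\Theta\big(m^{(j^2+3j-2)/2}\big)$, and every run has $\mathrm{ub}\ge m^j$.*

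*In the first family, every run has $\mathrm{ub}/\tau=\Omega(\sqrt n)$.*

*Proof.* For part 1, take nodes $z_0,\dots,z_m$, with $z_0$ as the source. For each $i=1,\dots,m$, take a gate of level 1, and join its hub $u_i$ to $z_{i-1}$ and $z_i$ by links. Join also $z_{i-1}$ to $z_i$ by a path of length $m-2$, called a *bypass*. The graph is a cactus with $\Theta(m^2)$ nodes. Following the links informs all $z_i$ and $u_i$ in $O(m)$ periods. The gates and bypasses can then be completed in parallel, so $\tau=O(m)$.

Consider any run, and let $t_0=\theta(z_{i-1})$. Nothing beyond $z_{i-1}$ is informed at that time. By Lemma 3, $u_i$ does not enter its link to $z_i$ by iteration $t_0+m$. Up to that iteration, no schedule can reach $z_i$ through this link, which has $\kappa+1$ edges. As long as $z_i$ is uninformed, the first uninformed node of the bypass can therefore be reached only from its predecessor. That predecessor cannot be idle in an optimal plan.

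Node $z_{i-1}$ has at most three uninformed neighbours, so it enters the bypass by iteration $t_0+3$. The signal then advances one edge per iteration, and reaches $z_i$ along the bypass by iteration $t_0+m$. Thus $z_m$ has depth $m(m-2)$ in $F$.

For part 2, let $G$ be a gate of level $j$ with its hub as the source. By Lemma 3, the hub has $m^j$ children in $F$. The numbers of nodes in the gates satisfy $n_1=\Theta(m)$ and $n_{i+1}=\Theta(m^{i+2}n_i)$, which gives the stated size.

A gate of level 1 can be informed from its hub in $O(m)$ periods. In a gate of higher level, send the signal along the links of one line, through the binary tree, and back along the links of all other lines simultaneously. This takes $O(m)$ periods. The baits and the gates one level down can then be completed in parallel. Since $j$ is fixed, $\tau=O(m)$. ∎

## 4 Upper bounds

### 4.1 Horizons one and two

For $\kappa\le2$, a bait is no more attractive than a path, and Theorem 4 has no counterpart. The first assertion below underlies the dynamic program of Scheuermann and Wu (1984), and is included for comparison.

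**Proposition 5.** *Every instance has a run with $T=\tau$ if $\kappa=1$, and a run with $T\le4\tau$ if $\kappa=2$.*

*Proof.* Fix an optimal broadcast, and let $V_k$ be its set of informed nodes after period $k$. Augmenting paths turn any matching into a maximum one while keeping all matched nodes matched. For $\kappa=1$, we can therefore maintain $V_t\subseteq A_t$.

Let $\kappa=2$, let $A$ be the current informed set, and let $K$ be a matching from $A$ to $V\setminus A$. A *phase for $K$* consists of two iterations. The first uses an optimal plan $P$ with as many calls of $K$ as possible in period 1, and results in an informed set $A'$. The second uses an optimal plan whose first period is a maximum matching $K'$ from $A'$ to $V\setminus A'$. To obtain such a plan, augment the first period of any optimal plan, delete second-period calls to nodes now served in period 1, and apply Observation 1.

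Suppose that $(u,w)\in K$ and that $w$ is uninformed after the phase. We claim that $w$ then has no uninformed neighbour, and that $V\setminus A$ is not an independent set.

Period 1 of $P$, followed by $K'$, is a schedule from $A$ of maximum size. Delete from it the first-period call of $u$ and the call made by its receiver, where these exist, and add $(u,w,1)$. If $w$ has a neighbour $b$ that is uninformed after the phase, add also $(w,b,2)$. If such a $b$ exists, two calls are added and at most two are deleted. If $V\setminus A$ is independent, at most one call is deleted. In either case, we obtain a maximum-size schedule with more calls of $K$ in period 1 than $P$ has. This contradiction proves the claim.

For $k=1,\dots,\tau$, perform a phase for those period-$k$ calls of the optimal broadcast whose receivers are still uninformed. By induction and the claim, before phase $k$ each node of $V_{k-1}$ is informed or has no uninformed neighbour. The callers needed in phase $k$ are therefore informed. After these $\tau$ phases, the uninformed nodes form an independent set. By the claim, repeating the procedure informs all of them. ∎

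### 4.2 A random tie-breaking rule

Let $\kappa\ge1$ again be arbitrary. In iteration $t$, the *random rule* draws independent numbers $r_t(v)$, $v\in V$, uniformly from $(0,1)$. A call to $v$ in period 1 gets weight $1+(1-r_t(v))/n$, later calls get weight 1, and a plan of maximum weight is chosen.

The added terms sum to less than 1, so the chosen plan is optimal. Its opening $X_t$ maximises
$$w_t(X)=\sum_{v\in X}\big(1-r_t(v)\big)$$
over the openings of optimal plans. By Observation 1, it also maximises $w_t$ over the openings of all maximum-size schedules. The maximiser is almost surely unique. Hence $T$ does not depend on which plan with opening $X_t$ is returned. To bound $T$, we may assume that $P_t$ is a fixed function of $A_{t-1}$ and $X_t$.

The idea of the analysis is as follows. A long run requires nodes with many children. Random weights scatter these children over an optimal broadcast forest, and thereby split it into many pieces that stay uninformed for a long time. Each such piece must be held back by further nodes with many children. We count these nodes at a scale where too few of them exist.

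Let $\ell(u)$ be one plus the number of children of $u$ in $F$, so that $\sum_u\ell(u)\le2n$. If $\{u,v\}\in E$ and $\theta(u)<t<\theta(v)$, then $u$ makes a call in iteration $t$. Otherwise we could add $(u,v,1)$ to $P_t$, delete any later call to $v$, and increase $w_t$. Consequently,
$$\theta(v)\le\theta(u)+\ell(u)\qquad\text{for all }\{u,v\}\in E.\tag{1}$$

Fix a real number $p\ge2$, on which implied constants may now also depend. For $\beta>0$, let $M(\beta)$ be the number of nodes $u$ with $\ell(u)\ge\beta$, and let $W(\beta)$ be the sum of $\ell(u)$ over these nodes. Choose a positive integer $L$ maximising $L^pM(L)$, and write $M=M(L)\ge1$. For all $\beta>0$,
$$M(\beta)\le M\,(L/\beta)^p,\qquad W(\beta)=\beta M(\beta)+\int_\beta^\infty M(z)\,dz\le2\beta M\,(L/\beta)^p.\tag{2}$$

By (2), the $i$th largest value of $\ell$ is at most $(ML^p/i)^{1/p}$. Every node is within distance $\tau$ of $S$, and $ML\le2n$. Thus (1) gives
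$$T\le\sum_{i=1}^{\tau}(ML^p/i)^{1/p}\le2(2n)^{1/p}(\tau L)^{1-1/p}.\tag{3}$$
It remains to bound $L$.

The following notions depend on an integer $\lambda\ge1$, to be chosen at the end. For integers $t\ge0$, let $o_t(y)$ be the length of
$$(t,\ t+\lambda]\ \cap\ (\theta(y),\ \theta(y)+\ell(y)].$$
Then
$$o_t(y)\le\ell(y),\qquad\sum_t o_t(y)\le\lambda\,\ell(y).\tag{4}$$
If $y_0,\dots,y_j$ is a path in $G$ with $\theta(y_0)\le t$ and $\theta(y_j)\ge t+\lambda$, then
$$\sum_{i<j}o_t(y_i)\ge\lambda.\tag{5}$$
Indeed, for $z\in(t,t+\lambda]$, the last node $y_i$ with $\theta(y_i)<z$ has $i<j$, and $z\le\theta(y_i)+\ell(y_i)$ by (1).

### 4.3 Gaps in an optimal broadcast forest

Before the run, fix the forest $D$ of an optimal broadcast. It is used only in the analysis. Its depth and maximum degree are at most $\tau$. Order $V$ by first visits in a depth-first traversal of $D$, one tree after another, each starting at its source.

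An *interval* is a set of consecutive nodes in this order. A *gap at time $t$* is a maximal interval disjoint from $A_t$. Let $\varphi_t$ be the number of gaps at time $t$ that contain a node $v$ with $\theta(v)\ge t+\lambda$.

**Lemma 6.** $\displaystyle\sum_{t\ge0}\varphi_t=O\big(\lambda M\tau^{p-1}(L/\lambda)^p\big)$.

*Proof.* Fix $t$. In each gap counted by $\varphi_t$, choose $v$ with $\theta(v)\ge t+\lambda$. The node $a$ immediately preceding the gap is in $A_t$ and belongs to the same tree as $v$. Consider the path in $D$ from $a$ to $v$, which has at most $2\tau$ edges. Call its node nearest the source its *top*.

The traversal passes each edge of this path, in the direction of the path, between its first visits to $a$ and $v$. These portions of the traversal are disjoint for different gaps. Hence no two paths use an edge in the same direction. It follows that a node is a non-final node of at most $\tau$ paths. It is a non-top node of at most two paths, since each of these contains the edge to its parent in $D$.

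Apply (5) to each path. Discard the nodes with $\ell<\lambda/(8\tau)$, and discard the top if it has $\ell<\lambda/4$. By (4), the sum decreases by at most $\lambda/2$. Therefore,
$$\frac\lambda2\,\varphi_t\le2\sum_{y:\,\ell(y)\ge\lambda/(8\tau)}o_t(y)+\tau\sum_{y:\,\ell(y)\ge\lambda/4}o_t(y).$$
Summing over $t$ and using (4) gives
$$\sum_t\varphi_t\le4W\big(\lambda/(8\tau)\big)+2\tau W(\lambda/4).$$
The result follows from (2) and $p\ge2$. ∎

Next, we measure how many chances of being called a node has missed. A node $v\notin A_t$ is a *substitute* for $x\in X_t$ if $(X_t\setminus\{x\})\cup\{v\}$ is the opening of a maximum-size schedule from $A_{t-1}$. Let $q_t(v)$ be the largest $r_t(x)$ over all $x\in X_t$ for which $v$ is a substitute, and let $q_t(v)=0$ if there is no such $x$. Since $X_t$ maximises $w_t$,
$$r_t(v)\ge q_t(v).\tag{6}$$

Put $h_t(v)=\sum_{i=1}^tq_i(v)$, which is zero for $t\le0$. For a non-source $x$, write $r(x)=r_{\theta(x)}(x)$. We call $x$ *overdue* if
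$$h_{\theta(x)-\lambda}(x)\ge\lambda\,r(x).$$

**Lemma 7.** *With probability at least $1-3/n^2$, all non-sources have $r(x)\ge n^{-4}$, and for every $\lambda=1,\dots,n$ the number of overdue nodes is at most*
$$\frac{8\ln n}{\lambda}\sum_{t\ge0}\varphi_t+3\ln n.$$

*Proof.* Draw weights for all $t\le n$, and put $X_t=\emptyset$ after the run has ended. The probability that any weight is below $n^{-4}$ is at most $n^{-2}$.

Fix an interval $J$, and define
$$Z_t=\mathbf 1[J\cap A_t=\emptyset]\,\exp\Big(\sum_{v\in J}h_t(v)\Big).$$
We show that $(Z_t)$ is a supermartingale. Condition on the weights of all earlier iterations, with $J\cap A_{t-1}=\emptyset$, and on $r_t$ outside $J$. If every optimal plan has an opening that meets $J$, then $Z_t=0$. Otherwise, let $X^*$ maximise $w_t$ among the openings of optimal plans that avoid $J$. Define $q^*$ as $q_t$, with $X^*$ in place of $X_t$. Both $X^*$ and $q^*$ are determined by the conditioning.

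If $X_t$ avoids $J$, then $X_t=X^*$ and $q_t=q^*$. By (6), this event has conditional probability at most
$$\prod_{v\in J}\big(1-q^*(v)\big)\le\exp\Big(-\sum_{v\in J}q^*(v)\Big).$$
The conditional expectation of $Z_t$ is thus at most $Z_{t-1}$.

By Ville's inequality, a non-negative supermartingale with initial value at most 1 ever exceeds $n^4$ with probability at most $n^{-4}$. There are at most $n^2$ intervals. Hence, except with probability $n^{-2}$,
$$\sum_{v\in J}h_t(v)\le4\ln n\qquad\text{for all }t\text{ and all gaps }J\text{ at time }t.\tag{7}$$

Now fix $\lambda$. Let $Y_t$ count the nodes $v\notin A_{t-1}$ with $r_t(v)\le h_{t-\lambda}(v)/\lambda$. Every overdue node is counted by some $Y_t$. Given the earlier weights, $Y_t$ is a sum of independent Bernoulli variables, with mean at most
$$\mu_t=\frac1\lambda\sum_{v\notin A_{t-1}}h_{t-\lambda}(v).$$
The conditional expectation of $e^{Y_t}$ is at most $e^{(e-1)\mu_t}\le e^{2\mu_t}$, so $\exp\big(\sum_t(Y_t-2\mu_t)\big)$ has expectation at most 1. By Markov's inequality and a union bound, except with probability $n^{-2}$,
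$$\sum_tY_t\le2\sum_t\mu_t+3\ln n\qquad\text{for all }\lambda\le n.$$

Finally, $\mu_t=0$ for $t\le\lambda$. For $t>\lambda$, every node outside $A_{t-1}$ lies in a gap counted by $\varphi_{t-\lambda}$. Thus (7) gives $\mu_t\le4\varphi_{t-\lambda}(\ln n)/\lambda$, which completes the proof. ∎

### 4.4 Interference between plans

For a non-source $x$, let $Q(x)$ be its branch in $P_{\theta(x)}$. We wish to show that $x$ was a substitute for many of its earlier siblings, by inserting $Q(x)$ into earlier plans. When $\kappa\ge2$, this can fail, because those plans may reserve nodes of $Q(x)$ for calls that are never carried out.

Call $x$ *obstructed* if there are more than $\lambda$ iterations $t\le\theta(x)-\lambda$ in which $P_t$ has a receiver in $Q(x)$. Let $\varepsilon=(2p)^{-\kappa}$.

**Lemma 8.** *If $\lambda\le L$, the number of obstructed nodes is $O\big(ML^{1-\varepsilon}(L/\lambda)^p\big)$.*

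*Proof.* Let $\alpha_i=L^{1-(2p)^{-i}}$, so that $1=\alpha_0\le\dots\le\alpha_{\kappa-1}\le L^{1-\varepsilon}$. The branch $Q(x)$ is a tree of depth at most $\kappa-1$ rooted at $x$, and $\theta(b)\ge\theta(x)$ for all $b\in Q(x)$. Call $x$ *prompt* if, for every $i$, each node $b$ at depth $i$ in $Q(x)$ satisfies
$$\theta(b)-\theta(x)<\alpha_0+\dots+\alpha_i.$$

If $x$ is not prompt, take a violating node $b$ of least depth $i$. Then $i\ge1$, and the parent $y$ of $b$ in $Q(x)$ satisfies
$$0\le\theta(y)-\theta(x)<\kappa\alpha_{i-1},\qquad\ell(y)\ge\theta(b)-\theta(y)>\alpha_i.$$
The branches of distinct nodes in an opening are disjoint, so $y$ and $\theta(x)$ determine $x$. By (2), the number of non-sources that are not prompt is at most
$$\sum_{i=1}^{\kappa-1}\lceil\kappa\alpha_{i-1}\rceil M(\alpha_i)\le2\kappa M\sum_{i=1}^{\kappa-1}L^{1-p(2p)^{-i}}=O(ML^{1-\varepsilon}).$$

Call a pair $(t,b)$ *stale* if $b$ is a receiver in $P_t$ and $\theta(b)\ge t+\lambda$. The calls of $P_t$ leading from $A_{t-1}$ to $b$ form a path with at most $\kappa$ edges. By (5), some node $y$ preceding $b$ on this path has $o_t(y)\ge\lambda/\kappa$. By (4), this requires $\ell(y)\ge\lambda/\kappa$, and for a given $y$ it happens for at most $\kappa\ell(y)$ values of $t$. At most $2^\kappa$ receivers of $P_t$ are reached through $y$. The number of stale pairs is therefore at most
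$$\kappa2^\kappa\,W(\lambda/\kappa)=O\big(\lambda M(L/\lambda)^p\big).$$

For each obstructed $x$, there are more than $\lambda$ stale pairs $(t,b)$ with $b\in Q(x)$. A given $b$ lies in $Q(x)$ for at most $\lceil\kappa\alpha_{\kappa-1}\rceil=O(L^{1-\varepsilon})$ prompt nodes $x$, again because $b$ and $\theta(x)$ determine $x$. Hence $O\big(ML^{1-\varepsilon}(L/\lambda)^p\big)$ nodes are both prompt and obstructed. Adding the nodes that are not prompt proves the lemma. ∎

### 4.5 Performance of the random rule

The preceding lemmas show that few nodes are overdue or obstructed. On the other hand, a constant fraction of the children of any node with $\ell\ge L$ must be one or the other.

**Theorem 9.** *Fix $\kappa\ge1$. In every instance, the random rule satisfies both of the following with probability at least $1-3/n^2$:*

1. *for every $p\ge2$, $\ \mathrm{ub}\le T\le c\,n^{1/p}\tau^{p-1}\log^cn$, where $c$ depends only on $\kappa$ and $p$;*
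2. *$\mathrm{ub}/\tau=O\big(\sqrt n\log^{3/2}n\big)$.*

*Proof.* Assume the conclusion of Lemma 7, which does not involve $p$. Define the *type* of a non-source $x$ as the pair $\big(|Q(x)|,\ \lceil\log(1/r(x))\rceil\big)$. There are at most $R=2^{\kappa-1}\lceil4\log n\rceil$ types. We prove that
$$L=O\big(\tau^{p-1}\log^{p+1}n+\log^{p/\varepsilon}n\big).\tag{8}$$
We may assume $L\ge8R$. Let $\lambda=\lfloor L/(8R)\rfloor$, so that $1\le\lambda\le L\le n$ and $L/\lambda\le16R$.

Let $u$ be one of the $M$ nodes with $\ell(u)\ge L$. It has at least $L-1$ children in $F$, informed in distinct iterations. All but at most $4\lambda R\le L/2$ of them have at least $4\lambda$ earlier siblings of the same type. Over all $u$, there are at least $M(L/2-1)\ge ML/4$ such children.

Let $x$ be one of them, with parent $u$, and assume that $x$ is not obstructed. At least $3\lambda$ of its earlier siblings of the same type are informed by iteration $\theta(x)-\lambda$. For at least $2\lambda$ of these siblings $x'$, the plan $P_t$ with $t=\theta(x')$ has no receiver in $Q(x)$.

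Delete from such a plan the call from $u$ to $x'$ and the calls within $Q(x')$. Insert the call from $u$ to $x$ and the calls within $Q(x)$, in the periods they have in $P_{\theta(x)}$. Since $Q(x)$ is disjoint from $A_t$ and from the receivers of $P_t$, the result is a schedule from $A_{t-1}$. It has maximum size, because $|Q(x)|=|Q(x')|$. Thus $x$ is a substitute for $x'$, and
$$q_t(x)\ge r(x')\ge r(x)/2.$$
Summing over the $2\lambda$ siblings shows that $x$ is overdue.

At least $ML/4$ nodes are therefore obstructed or overdue. Lemmas 6–8 give
$$ML/4=O\big(ML^{1-\varepsilon}R^p\big)+O\big(M\tau^{p-1}R^p\log n\big).$$
Hence $L^\varepsilon=O(R^p)$ or $L=O(\tau^{p-1}R^p\log n)$, which proves (8).

Substituting (8) into (3) proves part 1. If $\tau\ge n^{1/10}$, then (8) with $p=2$ gives $L=O(\tau\log^3n)$, and part 2 follows from (3). If $\tau<n^{1/10}$, part 1 with $p=3$ gives $T/\tau\le c\,n^{13/30}\log^cn=O(\sqrt n)$. ∎

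Since $p$ is arbitrary, the random rule returns $n^{o(1)}$ with high probability whenever $\tau=n^{o(1)}$. This applies in particular to the instances of Theorem 2. When $\tau$ is a small power of $n$, the exponent of the output is optimal up to a constant factor.

**Corollary 10.** *Fix $\kappa\ge3$ and $0<\delta\le1/4$, and consider instances with $\tau\le n^\delta$. For sufficiently large $n$, the random rule returns at most $n^{2\sqrt\delta}$ with probability at least $1-3/n^2$. There are arbitrarily large such instances in which every run returns at least $n^{\sqrt\delta/2}$.*

*Proof.* Part 1 of Theorem 9 with $p=1/\sqrt\delta$ gives $\mathrm{ub}\le c\,n^{2\sqrt\delta-\delta}\log^cn$, which proves the upper bound.

For the lower bound, use part 2 of Theorem 4 with $j=\lceil\sqrt{2/\delta}\,\rceil$, and put $d=(j^2+3j-2)/2$. Since $d>1/\delta$, we have $\tau=O(n^{1/d})\le n^\delta$ for large $m$. Every run returns $\Omega(n^{j/d})$, and
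$$\frac jd>\frac2{j+3}>\frac{2}{\sqrt{2/\delta}+4}\ge\frac{2\sqrt\delta}{\sqrt2+2}>\frac{\sqrt\delta}2.\qquad∎$$

## 5 Concluding Remarks

For every fixed horizon $\kappa\ge3$, the best worst-case ratio obtainable by tie breaking in the look-ahead heuristic lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log^{3/2}n)$. Random weights achieve the upper bound with high probability. At such a horizon, a ratio below order $\sqrt n$ requires a change in the method itself, such as accepting plans that inform fewer nodes.

These are worst-case statements. They do not conflict with the good results reported for horizons 3 and 4 on benchmark instances, and we have not tested the random rule experimentally.

Several questions remain open. We do not know whether the factor $\log^{3/2}n$ can be removed. The runs in Proposition 5 are built from an optimal broadcast, and it is unclear how closely a simple rule can approach them. Finally, our constants grow rapidly with $\kappa$, so the analysis does not cover horizons that increase with $n$.

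## References

Censor-Hillel, K., Haeupler, B., Kelner, J.A., Maymounkov, P., 2012. Global computation in a poorly connected world: fast rumor spreading with no dependence on conductance. *ACM Symposium on Theory of Computing*.

Elkin, M., Kortsarz, G., 2003. Sublogarithmic approximation for telephone multicast: path out of jungle. *Symposium on Discrete Algorithms*, pp. 76–85.

Ghaffari, M., Newport, C., 2016. How to discreetly spread a rumor in a crowd. arXiv:1607.05697.

Haeupler, B., 2013. Simple, fast and deterministic gossip and rumor spreading. *Symposium on Discrete Algorithms*. arXiv:1210.1193.

Ivanova, M., Haugland, D., Tvedt, B.H., 2021. Strong bounds and exact solutions to the minimum broadcast time problem. arXiv:2107.06359 (revised version).

Jansen, K., Müller, H., 1995. The minimum broadcast time problem for several processor networks. *Theoretical Computer Science* 147, 69–85.

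Kortsarz, G., Peleg, D., 1995. Approximation algorithms for minimum-time broadcast. *SIAM Journal on Discrete Mathematics* 8, 3, 401–427.

Ravi, R., 1994. Rapid rumor ramification: approximating the minimum broadcast time. *35th Annual Symposium on Foundations of Computer Science*, pp. 202–213.

Scheuermann, P., Wu, G., 1984. Heuristic algorithms for broadcasting in point-to-point computer networks. *IEEE Transactions on Computers* 33, 9, 804–811.

Slater, P.J., Cockayne, E.J., Hedetniemi, S.T., 1981. Information dissemination in trees. *SIAM Journal on Computing* 10, 4, 692–701.
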